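# Convexity of the Sum-Rate Maximization Problem Beyond Concavity, with Sharp Thresholds for Weak Crosstalk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sum-rate maximization for users who share many tones under individual power budgets. Yamamoto gave an explicit condition under which the sum-rate is concave on the feasible region. Concavity is a restrictive requirement: in the worst case it limits the interference to a few times the noise, and without spectral masks it can fail for arbitrarily small crosstalk.

We give a weaker condition, with free parameters, under which the problem has a unique stationary point and is equivalent to a separable convex program. For bounded noise ratios and sufficiently weak crosstalk, the condition attains the boundary of tractability. Normalize the noise to be at least one, and let all masks and average per-tone budgets be at least $\mu-1$. With masks, the boundary for the peak interference-to-noise ratio is $4$ for $\mu\le4$ and $\mu/(\sqrt\mu-1)$ otherwise. Without masks, and with crosstalk bounded jointly across tones, the boundary for this ratio at average power is $4/5$ for $\mu\le2$ and $\mu^2/(\mu^2+\mu-1)$ otherwise. Strictly below these values the problem is solvable in polynomial time, and strictly above them it is NP-hard.

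## 1 Introduction

Dynamic spectrum management distributes each user's power over the tones of a shared band. Because of crosstalk, maximizing the sum of the data rates is NP-hard [5, 9]. General-purpose iterations, including recent ones [6], guarantee only stationarity.

Earlier routes to global optimality fall into three groups.

(i) *Channel conditions for the multitone problem.* Tsiaflakis, Tan, Yi, Chiang and Moonen [12] gave conditions for polynomial-time solvability. Yamamoto [13, Theorem 1], the work closest to ours, proved concavity of the sum-rate by diagonal dominance. For $K$ users with unit noise and masks $s$, his Corollary 2 admits crosstalk coefficients of order $K^{-4}s^{-2}$ as $s$ grows.

(ii) *Changes of variables.* Logarithmic variables convexify a high-SINR approximation of the rates [1]. Exact reformulations are known under structural assumptions on the gains [11], and when a rate region described by a spectral radius is convex [7].

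(iii) *Information-theoretic bounds.* For two users, Shang, Chen, Kramer and Poor [10] determine optimal allocations in a noisy-interference regime.

How far does convexity of the multitone problem extend once the sum-rate stops being concave? We prove the following.

- Theorem 1 gives one inequality per user and tone that makes the problem equivalent to a separable convex program. Yamamoto's theorem is a special case (Proposition 2).
- For bounded noise ratios and large masks $s$, with average per-tone budgets a fixed fraction of $s$, coefficients up to $0.3\,s^{-2/3}/(K-1)$ are admissible (Corollary 1). This is the scaling of the two-user noisy-interference regime.
- As the crosstalk tends to zero, the condition reaches the thresholds stated in the abstract (Corollary 2). Unless P = NP, no condition implying polynomial-time solvability can raise them (Theorem 2).

These ranges contain instances with a nonconcave sum-rate, so no criterion for its concavity on the feasible region can cover them (Remark 1).

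Two known ideas enter the proof: the water-filling form of the stationarity conditions [14], and convexification by a power transformation of the variables (see, e.g., [8]). We combine them with a modification of the objective in a region that contains no stationary point.

Section 2 states the problem, and Section 3 proves the convexity results. Section 4 discusses algorithms, Section 5 proves hardness, and Section 6 concludes.

Vector inequalities are componentwise. We write $\operatorname{med}$ for the median of three numbers and $x_+$ for $\max\{x,0\}$. We use the conventions $1/0=\infty$ and $\inf\emptyset=\infty$.

## 2 Channel model and problem formulation

There are $K$ users and $N$ tones. User $k$ has a budget $P_k>0$. On tone $n$ it has power $S_k^n$, noise $\sigma_k^n>0$ and mask $S^n_{\max,k}\in(0,\infty]$. The crosstalk coefficient from user $l$ to user $k$ is $\alpha^n_{lk}\ge0$. Let $A^n_{kl}:=\alpha^n_{lk}$ for $l\ne k$ and $A^n_{kk}:=0$, and put

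$$
X^n:=\sigma^n+A^nS^n,\qquad Y^n:=X^n+S^n,\qquad R^n(S^n):=\sum_k(\log Y_k^n-\log X_k^n).
$$

The problem is

$$
\text{maximize}\quad R(S):=\sum_nR^n(S^n)\qquad\text{subject to}\quad \sum_nS^n\le P,\quad 0\le S^n\le S^n_{\max}. \tag{2.1}
$$

A feasible $S$ is *stationary*, with multiplier $\lambda\ge0$, if $\lambda_k(P_k-\sum_nS_k^n)=0$ for all $k$ and

$$
\partial_kR^n\ge\lambda_k\ \text{ when }S_k^n>0,\qquad \partial_kR^n\le\lambda_k\ \text{ when }S_k^n<S^n_{\max,k}.
$$

The constraints are linear, so every local maximizer is stationary. Differentiation gives $\partial_kR^n=1/Y_k^n-\tau_k^n$, where

$$
0\le\tau_k^n:=\sum_rA^n_{rk}\Big(\frac1{X_r^n}-\frac1{Y_r^n}\Big)\le\bar\tau_k^n:=\sum_r\frac{A^n_{rk}}{\sigma_r^n}.
$$

Hence every stationary point satisfies

$$
S_k^n=\operatorname{med}\Big(0,\ \frac1{\lambda_k+\tau_k^n}-X_k^n,\ S^n_{\max,k}\Big). \tag{2.2}
$$

## 3 Concavity analysis in transformed variables

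### 3.1 Location of the stationary points

Call finite arrays $\nu\ge0$, $U\ge0$ and $\underline Y>0$ *valid bounds* if every stationary pair $(S,\lambda)$ satisfies

$$
\lambda_k\ge\nu_k,\qquad S_k^n\le U_k^n,\qquad Y_k^n\ge\underline Y_k^n.
$$

Such bounds follow from single-user water-filling. Define $E_k:=\sum_lP_l\max_nA^n_{kl}$ and

$$
\begin{aligned}
\mu_k&:=\inf\Big\{x>0:\ \sum_n\operatorname{med}(0,\,x-\sigma_k^n,\,S^n_{\max,k})\ge P_k\Big\},\\
\nu_k&:=\inf\Big\{x>0:\ \sum_n\operatorname{med}\Big(0,\,\frac1{x+\bar\tau_k^n}-\sigma_k^n,\,S^n_{\max,k}\Big)\le P_k+E_k\Big\}.
\end{aligned}
$$

**Proposition 1.** *These $\nu_k$, together with*

$$
U_k^n:=\min\Big\{S^n_{\max,k},\,P_k,\,\Big(\frac1{\nu_k}-\sigma_k^n\Big)_+\Big\},\qquad
\underline Y_k^n:=\min\Big\{\sigma_k^n+S^n_{\max,k},\ \frac1{1/\mu_k+\bar\tau_k^n}\Big\},
$$

*are valid bounds.*

*Proof.* If $\lambda_k>0$, the budget is exhausted, and (2.2) gives $P_k\le\sum_n\operatorname{med}(0,1/\lambda_k-\sigma_k^n,S^n_{\max,k})$. Thus $\lambda_k\le1/\mu_k$ in all cases. Either $S_k^n=S^n_{\max,k}$ or $1/Y_k^n\le\lambda_k+\tau_k^n$, which proves the bound on $Y_k^n$.

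The median is nondecreasing and 1-Lipschitz in its middle argument, so (2.2) also gives

$$
\operatorname{med}\Big(0,\frac1{\lambda_k+\bar\tau_k^n}-\sigma_k^n,S^n_{\max,k}\Big)\le S_k^n+(A^nS^n)_k.
$$

The right side sums over $n$ to at most $P_k+E_k$. Hence $\lambda_k\ge\nu_k$, and (2.2) and feasibility yield $S_k^n\le U_k^n$. □

### 3.2 The convexity condition

Fix a tone and omit its index. Let $\nu\ge0$, $U\ge0$ and $\underline Y>0$ be given. Choose vectors $\bar X\ge\sigma+AU$ and $\bar Y\ge\bar X+U$, and parameters

$$
0<t\le1,\qquad 0<\beta_k<t,\qquad c_k>0.
$$

Define

$$
\begin{aligned}
h_k&:=\frac{\bar Y_k+c_k}{\bar Y_k^2},&
m_k&:=\min\Big\{\underline Y_k,\frac1{h_k}\Big\},\\
p_k&:=\frac1{m_k}+\frac1{c_k},&
\tilde\sigma&:=\sigma-A(\bar X+c),\\
\phi_k&:=\max_{x\ge\sigma_k}\Big(\frac tx-\frac{\tilde\sigma_k}{x^2}\Big),\quad&
e_k&:=\frac{(A(\bar Y+c))_k}{\beta_kc_k}\big((1-t)p_k+(t-\beta_k)h_k\big).
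\end{aligned}
$$

Explicitly, $\phi_k=t^2/(4\tilde\sigma_k)$ if $2\tilde\sigma_k\ge t\sigma_k$, and $\phi_k=t/\sigma_k-\tilde\sigma_k/\sigma_k^2$ otherwise. Our condition is

$$
(t-\beta_l)h_l+(1-t)\nu_l>\sum_{k\ne l}\alpha_{lk}\big(\phi_k+(1-t)p_k+e_k\big)\qquad\text{for all }l. \tag{3.1}
$$

We flatten the logarithm below $m_k$ by setting

$$
\ell_k(y):=\begin{cases}\log y,&y\ge m_k,\\[2pt]
\log m_k+\dfrac{m_k+c_k}{m_k}\log\dfrac{y+c_k}{m_k+c_k},&0<y<m_k.\end{cases}
$$

This function is continuously differentiable, and $0<\ell_k'\le p_k$. The modified tone-rate and the new variables are

$$
\Phi(S):=\sum_k\big(\ell_k(Y_k)-\log X_k-\nu_kS_k\big),\qquad \xi_k:=(S_k+\bar X_k+c_k)^t.
$$

**Theorem 1.**

(a) *If (3.1) holds, then $\Phi$ is strictly concave in $\xi$ on the box corresponding to $0\le S\le U$. If (3.1) holds with $t=1$, then $R^n$ itself is strictly concave on $0\le S\le U$.*

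(b) *Suppose that $(\nu,U,\underline Y)$ are valid bounds and that (3.1) holds on every tone, with parameters that may depend on the tone. Then (2.1) has exactly one stationary point. It is the global maximizer of (2.1), and it is the unique solution of*

$$
\text{maximize}\quad\sum_n\Phi^n(S^n)\qquad\text{subject to}\quad\sum_nS^n\le P,\quad0\le S^n\le\min\{U^n,S^n_{\max}\}, \tag{3.2}
$$

*which is a separable convex program in $\xi$.*

*Proof.* (a) Put $T:=S+\bar X+c$, so that $Y+c\le T\le\bar Y+c$. As a function of $\xi_l$, the power $S_l$ satisfies $S_l''/(S_l')^2=(1-t)/T_l$.

Given a direction $\dot\xi\ne0$, let $v_l:=S_l'\dot\xi_l$, $u:=Av$ and $\omega_k:=-\ell_k''(Y_k)$. Away from the breakpoints $Y_k=m_k$, the second derivative of $-\Phi$ in this direction is

$$
q=\sum_k\Big(\omega_k(v_k+u_k)^2-\frac{u_k^2}{X_k^2}\Big)-(1-t)\sum_l\frac{v_l^2}{T_l}\frac{\partial\Phi}{\partial S_l}, \tag{3.3}
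$$

where

$$
\frac{\partial\Phi}{\partial S_l}=\ell_l'-\nu_l-\sum_kA_{kl}\Big(\frac1{X_k}-\ell_k'\Big).
$$

We claim that $T_k\omega_k\ge\max\{\ell_k',h_k\}$. On the upper branch of $\ell_k$ we have $T_k\omega_k\ge(Y_k+c_k)/Y_k^2$, which is at least both $1/Y_k$ and $h_k$. On the lower branch we have $\omega_k=\ell_k'/(Y_k+c_k)$, so $T_k\omega_k\ge\ell_k'\ge1/m_k\ge h_k$. The claim gives

$$
d_k:=\frac{(1-t)\ell_k'+(t-\beta_k)h_k}{T_k}\le(1-\beta_k)\omega_k.
$$

For $\beta>0$ we have $(x+y)^2-(1-\beta)(x^2-y^2/\beta)=(\beta x+y)^2/\beta\ge0$. Therefore

$$
\omega_k(v_k+u_k)^2\ge\frac{d_k}{1-\beta_k}(v_k+u_k)^2\ge d_kv_k^2-\frac{d_k}{\beta_k}u_k^2. \tag{3.4}
$$

The Cauchy–Schwarz inequality gives

$$
u_k^2\le(AT)_k\sum_lA_{kl}\frac{v_l^2}{T_l}. \tag{3.5}
$$

Insert (3.4) and (3.5) into (3.3), and use $AT=X-\tilde\sigma$. The terms $(1-t)\ell_l'$ cancel, leaving

$$
q\ge\sum_l\frac{v_l^2}{T_l}\bigg\{(t-\beta_l)h_l+(1-t)\nu_l-\sum_kA_{kl}\Big[\frac t{X_k}-\frac{\tilde\sigma_k}{X_k^2}+(1-t)\ell_k'+\frac{(AT)_kd_k}{\beta_k}\Big]\bigg\}.
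$$

Since $X\ge\sigma$, $\ell_k'\le p_k$ and $c\le T\le\bar Y+c$, the square bracket is at most $\phi_k+(1-t)p_k+e_k$. Thus (3.1) gives $q>0$.

Along a segment in $\xi$-space each $Y_k$ is analytic. It therefore equals $m_k$ either at finitely many points or identically, and in the latter case either branch may be used above. The restriction of $\Phi$ to the segment is thus $C^1$, with negative second derivative outside a finite set. This proves strict concavity.

For $t=1$, condition (3.1) involves neither $\nu$ nor $\underline Y$. Taking $\nu=0$ and $\underline Y=\sigma$ gives $\Phi=R^n$, and $\xi$ is a translate of $S$.

(b) Each $S_k^n$ is a convex function of $\xi_k^n$ with positive derivative. By (a), problem (3.2) is therefore convex in $\xi$, with a strictly concave objective.

Let $(S,\lambda)$ be any stationary pair of (2.1). By validity, $S$ is feasible for (3.2) and $Y_k^n\ge m_k^n$. Hence $\nabla\Phi^n=\nabla R^n-\nu$ at $S$. Moreover $\lambda-\nu\ge0$, and $\lambda_k>\nu_k$ forces budget $k$ to be exhausted. So $(S,\lambda-\nu)$ satisfies the Karush–Kuhn–Tucker conditions of (3.2).

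These conditions are preserved by the change of variables, so $S$ is the unique solution of (3.2). Finally, (2.1) has a global maximizer by compactness, and that maximizer is stationary. □

To compare with [13], let the masks be finite, and set $\rho_k:=\sum_lA_{kl}$, $U:=S_{\max}$, $\bar X:=\sigma+AU$ and $\bar Y:=\bar X+U$. The hypothesis of [13, Theorem 1] then reads

$$
\frac1{\bar Y_l^2}\ge\frac{\rho_l}{\sigma_l^2}+\sum_k\frac{A_{kl}}{\sigma_k^2}+\sum_kA_{kl}\rho_k\Big(\frac1{\sigma_k^2}-\frac1{(\sigma_k+U_k)^2}\Big)\qquad\text{for all }l. \tag{3.6}
$$

**Proposition 2.** *Condition (3.6) implies (3.1) with $t=1$ and suitable $\beta$ and $c$.*

*Proof.* Since $\bar Y_l>\sigma_l$, condition (3.6) gives $\rho_l<1$. It also gives

$$
(1-\rho_l)\bar Y_l^{-2}>\sum_kA_{kl}\sigma_k^{-2}.
$$

Indeed, this is immediate if column $l$ of $A$ vanishes, and otherwise the last sum in (3.6) is positive. Choose $\beta_l\in(\rho_l,1)$ so that the strict inequality persists with $\beta_l$ in place of $\rho_l$.

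Give all $c_k$ a common value $c\to\infty$. Then $h_k/c\to\bar Y_k^{-2}$ and $\phi_k/c\to\rho_k\sigma_k^{-2}$, while

$$
\frac{e_k}c\to\frac{\rho_k(1-\beta_k)}{\beta_k\bar Y_k^2}\le\frac{1-\rho_k}{\sigma_k^2}.
$$

After division by $c$, the left side of (3.1) tends to $(1-\beta_l)\bar Y_l^{-2}$, and the limit of the right side is at most $\sum_kA_{kl}\sigma_k^{-2}$. □

### 3.3 Explicit thresholds

Scaling all powers and noises by a common factor does not change the rates, so we normalize the noise to be at least one. For $a>0$ and $\kappa,\mu\ge1$, consider the instances satisfying

$$
1\le\sigma_k^n\le\kappa,\qquad \sum_lA^n_{kl}\le a,\qquad\sum_lA^n_{lk}\le a,\qquad\min\{P_k/N,\ S^n_{\max,k}\}\ge\mu-1
$$

for all $k,n$. Given $g>0$, we distinguish two classes of them.

- The *masked class* $\mathcal M(a,g,\mu,\kappa)$ requires $aS^n_{\max,k}\le g$.
- The *unmasked class* $\mathcal U(a,g,\mu,\kappa)$ requires $S^n_{\max,k}=\infty$, $aP_k/N\le g$ and $\sum_l\max_nA^n_{kl}\le\kappa a$.

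Thus $g$ bounds the interference-to-noise ratio at peak power in the first class and at average power in the second. Neither class restricts $K$ or $N$. All the bounds on the crosstalk sums hold when no coefficient exceeds $a/(K-1)$.

In both classes $\mu_k\ge\mu$ and $\bar\tau_k^n\le a$, so $\underline Y:=1/(1/\mu+a)$ is valid. We take all bounds and parameters independent of $k$ and $n$. Then

$$
p=\max\{1/\mu+a,\,h\}+1/c\ge h.
$$

Provided that $a(\bar X+c)<1$, condition (3.1) follows from

$$
\frac{(t-\beta)h+(1-t)\nu}a>\frac{t^2}{4(1-a(\bar X+c))}+(1-t)p+\frac{a(\bar Y+c)p}{\beta c}. \tag{3.7}
$$

**Corollary 1.** *Theorem 1(b) applies throughout $\mathcal M(a,g,\mu,\kappa)$ if*

$$
a\kappa\le\frac15\qquad\text{and}\qquad(g+2)^2\Big(\frac1\mu+5a\Big)\le\frac17.
$$

*Proof.* Put $\gamma:=g+2$ and take

$$
\nu=0,\quad U=\frac ga,\quad\bar X=\kappa+g,\quad c=\frac1{4a},\quad\bar Y=\frac\gamma a-c,\quad t=\frac1\gamma,\quad\beta=\frac t4.
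$$

We have $a\gamma^2\le1/35$, and so $a\bar X\le1/5+1/70<1/4$. Hence $\bar Y\ge\bar X+U$ and $a(\bar X+c)<1/2$. Also $h=a\gamma/(\gamma-1/4)^2$ lies in $[a/\gamma,a]$, so $p=1/\mu+5a\le1/(7\gamma^2)$.

The left side of (3.7) is at least $3/(4\gamma^2)$. The right side is at most

$$
\frac1{2\gamma^2}+p(1+16a\gamma^2)\le\frac1{\gamma^2}\Big(\frac12+\frac{51}{245}\Big)<\frac3{4\gamma^2}.\qquad\square
$$

For example, let the masks equal $s\to\infty$, with $\kappa$ fixed and $\mu/s^{2/3}\to\infty$. Then $a=0.3\,s^{-2/3}$ and $g=as$ satisfy the corollary for large $s$, because $5(0.3)^3<1/7$.

For fixed $\mu$ we can obtain exact constants. Define

$$
G_{\rm m}(\mu):=\begin{cases}4,&\mu\le4,\\ \dfrac{\mu}{\sqrt\mu-1},&\mu>4,\end{cases}\qquad
G_{\rm u}(\mu):=\begin{cases}4/5,&\mu\le2,\\ \dfrac{\mu^2}{\mu^2+\mu-1},&\mu>2.\end{cases}
$$

**Corollary 2.** *Fix $\kappa,\mu\ge1$ and $g>0$. If $g<G_{\rm m}(\mu)$, then Theorem 1(b) applies throughout $\mathcal M(a,g,\mu,\kappa)$ for all sufficiently small $a$. If $g<G_{\rm u}(\mu)$, the same holds for $\mathcal U(a,g,\mu,\kappa)$.*

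*Proof.* In the masked case, take $\nu=0$ and $U=g/a$.

In the unmasked case $E_k\le\kappa gN$. Every $x$ in the set defining $\nu_k$ therefore satisfies $1/(x+a)-\kappa\le g/a+\kappa g$. Put

$$
\nu:=\frac1{g/a+\kappa+\kappa g}-a,\qquad U:=\frac1\nu.
$$

Since $\nu/a\to1/g-1>0$ as $a\to0$, these bounds are valid for small $a$.

In both cases $aU$ has a positive limit $g'$, equal to $g$ and $g/(1-g)$ respectively. Take $\bar X=\kappa+aU$ and $\bar Y=\bar X+U$. For fixed $t,\beta,c$ and $a\to0$,

$$
h/a\to1/g',\qquad a(\bar X+c)\to0,\qquad a(\bar Y+c)\to g',\qquad p\to1/\mu+1/c.
$$

Choose first $\beta$ small, then $c$ large, and then $a$ small. This achieves (3.7) whenever

$$
\frac t{g'}+(1-t)\lim_{a\to0}\frac\nu a>\frac{t^2}4+\frac{1-t}\mu.
$$

In the masked case the left side is $t/g$, and for $t=\min\{1,2/\sqrt\mu\}$ the inequality is equivalent to $g<G_{\rm m}(\mu)$. In the unmasked case the left side is $1/g-1$, and for $t=\min\{1,2/\mu\}$ it is equivalent to $g<G_{\rm u}(\mu)$. □

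**Remark 1.** These conclusions cannot be obtained from concavity of $R$. Take five users with unit noise. Let user 1 interfere with each of the others with coefficient $a/4$, with no other crosstalk. The second derivative of $R^n$ in the direction $(1,-a/4,\dots,-a/4)$ is

$$
-\frac1{(1+S_1^n)^2}+\frac{a^2}{4(1+aS_1^n/4)^2},
$$

which is positive when $aS_1^n>4-2a$. Thus, for all small $a$, the masked class contains nonconcave instances whenever $g\ge4$. The unmasked class contains them for every $g>0$, as one sees by taking $N\ge4/g$ and $P_1=Ng/a$.

## 4 Splitting method for the transformed problem

Throughout this section we assume the hypotheses of Theorem 1(b). The transformation preserves separability across tones. Fukushima's dual alternating direction method [2], also used in [13], allows nonlinear convex coupling constraints. For (3.2) it takes the following form.

**Algorithm 1.**

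*Step 0.* Choose $b>0$ and $z^n,\eta^n\in\mathbb R^K$ for each tone.

*Step 1.* Set $y:=N^{-1}\sum_n(z^n-\eta^n/b)$.

*Step 2.* On each tone, maximize
$$
\Phi^n(S^n)-\frac b2\big\|\big(y+(\eta^n+S^n-P/N)/b\big)_+\big\|^2
$$
over the box in (3.2). This is a convex problem in $\xi^n$. Let $z^n$ be the vector inside the norm at the maximizer.

*Step 3.* Replace each $\eta^n$ by $\eta^n+b(y-z^n)$ and return to Step 1.

By [2, Theorem 1], as stated in [13, Section 4.2], this method converges globally for a separable convex program whose solution set is nonempty and bounded and whose dual has a solution. Here the primal solution is unique and $\lambda-\nu$ solves the dual. The convex functions involved are Lipschitz on the $\xi$-boxes, so they have finite convex extensions to the whole space. Algorithm 1 therefore solves (2.1) globally.

For a complexity bound, let the data, bounds and parameters be rational, of total encoding length $L$. Such choices are available in the corollaries for rational $a$, since (3.7) is strict. Delete the variables fixed at zero. The feasible set in $\xi$ then contains a ball of radius $2^{-\mathrm{poly}(L)}$, and its diameter and all Lipschitz constants are at most $2^{\mathrm{poly}(L)}$. The rational margin in (3.1) gives a strong concavity modulus of at least $2^{-\mathrm{poly}(L)}$. The ellipsoid method [4] thus finds the maximizer and the optimal value of (2.1) within $\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$.

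## 5 Hardness results

**Theorem 2.** *Fix $\mu\ge1$ and $g>G_{\rm m}(\mu)$, and let $a>0$ be any sufficiently small rational number. Unless P = NP, no algorithm computes the optimal value of every rational instance in $\mathcal M(a,g,\mu,3)$ within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The same holds for $\mathcal U(a,g,\mu,3)$ when $g>G_{\rm u}(\mu)$.*

*Proof.* We reduce from exact cover by 3-sets, which is NP-complete even when each element lies in at most three triples [3, problem SP2]. We may assume that each element lies in at least one triple. All noise powers will equal one.

For $w>0$, let

$$
\psi_w(x):=\max_{S\ge0}\{\log(1+S/x)-S/w\}.
$$

The maximizer is $(w-x)_+$, and $\psi_w'(x)=-(1/x-1/w)_+$.

*Step 1: constants.* We choose rationals $w>\mu$ and $x_0\in(\sqrt w,w)$, and put

$$
\theta:=(1-1/x_0)^2<1,\qquad z_0:=1/w-1/x_0^2>0.
$$

In the masked case, take $w>\max\{\mu,4\}$ with $G_{\rm m}(w)<g$, and take $x_0$ so close to $\sqrt w$ that $x_0^2/(x_0-1)<g$. Then $x_0-1<\theta g$, so there is a rational $\bar I$ with

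$$
x_0-1<\bar I<\min\{w-1,\theta g\}.
$$

In the unmasked case, take $w>\max\{\mu,2\}$ with $G_{\rm u}(w)<g$, and take $x_0$ so close to $w$ that $1+z_0>1/g$. Set $\bar I:=\infty$.

In both cases every mask equals $\bar I/(\theta a)$.

*Step 2: a function with two maximizers.* Consider

$$
F(I):=\theta\log\Big(1+\frac I{\theta a}\Big)+\psi_w(1+I).
$$

Let $I_0:=(\sqrt\theta-\theta a)/(1-\sqrt\theta)$ and $I_1:=\min\{\bar I,w-1\}$. As $a\to0$, we have $I_0\to x_0-1<I_1$ and $F'(I_0)\to z_0$. Differentiation shows that $F''$ is negative on $[0,I_0)$, positive on $(I_0,w-1)$, and negative beyond $w-1$.

For $z\in[F'(I_0),F'(I_1)]$, compare the maximum of $F(I)-zI$ over $0\le I\le I_0$ with its maximum over $I_1\le I\le\bar I$. At the smallest $z$ the function is strictly increasing up to $I_1$, so the second maximum is larger. At the largest $z$ it is strictly decreasing from $I_0$ to $\bar I$, so the first is larger. The first minus the second is continuous and increases in $z$ at rate at least $I_1-I_0$. Fix the unique $z$ at which they agree.

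Then $F(I)-zI$ has exactly two maximizers $I_-<I_+$ on $0\le I\le\bar I$. Since $F'(I_0)<z<F'(I_1)$, we have $I_-<I_0$. Likewise, either $I_+=\bar I$ and the derivative there is positive (masked case), or $I_+>w-1$ (unmasked case). The function therefore falls at least quadratically near both maximizers. Finally, $z_0-o(1)\le z\le\theta/I_1$ as $a\to0$.

*Step 3: users and tones.* Write $\theta=r_1/r_2$ with positive integers $r_1,r_2$. For each element, create $r_1$ *strong* users and $r_2$ *weak* users. Give each strong user $M$ *auxiliary* users of its own. Assign the three types the prices $\lambda_k=az$, $1/w$ and $1/W$ respectively, where $M$ and $W$ are large constants independent of $a$. For small $a$, the masks of weak and auxiliary users do not bind in the maximization of $R^n-\lambda^\top S^n$.

There is one *triple tone* for each triple. On it, each of the $3r_1$ strong users of that triple interferes with each of its $3r_2$ weak users, with coefficient $a/(3r_2)$. If these strong users have mean power $\bar S$, the weak users see interference $I=\theta a\bar S$.

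Maximize over the weak powers and apply Jensen's inequality. The contribution of these users to $R^n-\lambda^\top S^n$ is then at most $3r_2(F(I)-zI)$, with equality exactly when the strong powers coincide. There are thus two maximizing states, *low* and *high*, with common strong powers $S_\pm:=I_\pm/(\theta a)$.

The remaining tones are *filler tones*. On each of them, every strong user interferes with its auxiliary users, with coefficient $a/M$. Maximizing over the auxiliary powers leaves

$$
f(S)=\log(1+S)-azS+M\psi_W(1+aS/M).
$$

Almost everywhere, $f''\le-(1+S)^{-2}+a^2/M$. For $M>4/z^2$, the function $f$ is therefore strongly concave where $1+S\le2/(az)$, and $f'\le-az/2$ beyond that range. So $f$ has a unique maximizer $S_0$ within the mask, and it falls at least quadratically near $S_0$. The first-order conditions give

$$
\min\Big\{\frac{\bar I}{\theta a},\ \frac1{a(z+1)}-1\Big\}\le S_0\le\frac1{az}.
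$$

In the unmasked case they also give

$$
\frac1{a(1+S_0)}\ge z+1-\frac1{zM}-\frac1W>\frac1g
$$

for large $M,W$ and small $a$. Thus every user's maximizing power on a filler tone exceeds $\mu-1$, and in the unmasked case it is less than $g/a$.

All crosstalk coefficients not mentioned are zero. A user that is isolated on a tone has a unique maximizing power there.

*Step 4: budgets.* Let $P_k$ be the total power of user $k$ when every tone is in a maximizing state and exactly one triple containing its element is high. Take the number of filler tones to be a sufficiently large constant times the number of triples. Then $P_k/N>\mu-1$, and in the unmasked case $aP_k/N<g$. All row and column sums are at most $a$, and $\sum_l\max_nA^n_{kl}\le3a$. The instance belongs to the required class.

*Step 5: the reduction.* Let $\Delta^n\ge0$ be the amount by which $R^n-\lambda^\top S^n$ falls short of its maximum over the masks. Let $D$ be $\lambda^\top P$ plus the sum of these maxima. For every feasible $S$,

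$$
D-R(S)=\sum_n\Delta^n+\sum_k\lambda_k\Big(P_k-\sum_nS_k^n\Big), \tag{5.1}
$$

and all terms on the right are nonnegative. If an exact cover exists, making precisely its triples high attains $R=D$.

Conversely, suppose that $R(S)\ge D-\delta$. Each tone splits into independent blocks of a fixed finite number of types. By the quadratic growth above, and strong concavity of the logarithm on bounded sets, there are constants $C,\delta_0>0$, independent of the covering instance, with the following property. If $\delta\le\delta_0$, then on each tone the strong powers lie within $C\sqrt\delta$ of those of one maximizing state.

Suppose an element lies in $j$ triples that are high in these states. Applying (5.1) to one of its strong users gives

$$
|j-1|\,(S_+-S_-)\le CN\sqrt\delta+\frac{\delta}{az}.
$$

For $\delta=\delta_1/N^2$, with a sufficiently small constant $\delta_1>0$, this forces $j=1$ for every element. Hence, if no exact cover exists, the optimal value is less than $D-\delta$.

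It remains to make the data rational. The numbers $z$, $S_\pm$ and $S_0$ are either mask values or roots of explicit functions that are monotone, with slope bounded away from zero, near the root. Bisection therefore computes them, and hence $P$ and $D$, to any inverse-polynomial accuracy in polynomial time. Since $\partial_kR^n\le1$, replacing $P$ by $P'$ changes the optimal value by at most $\|P-P'\|_1$. A sufficiently accurate rounding preserves the strict inequalities of Step 4 and a gap of at least $\delta/2$. □

## 6 Conclusion

We have given a condition under which multitone sum-rate maximization is equivalent to a separable convex program. It contains Yamamoto's concavity condition and also covers instances whose sum-rate is not concave. For the two classes of Section 3.3, with $\kappa\ge3$ and sufficiently weak crosstalk, it identifies the threshold between polynomial-time solvability and NP-hardness.

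Some questions remain open. Condition (3.1) is only sufficient for an individual instance, and we have not given a method for choosing its parameters optimally. We have also not settled the behavior exactly at the two thresholds, or optimized Corollary 1.
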